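# Semi-linear Elliptic Equations of Any Order with Data of Infinite Energy

Claude

*Autonomous unpublished manuscript*

Let $A$ be a scalar homogeneous operator of order $2m$ with constant coefficients and positive symbol, and let $p>1$. On every open subset of $\mathbb R^N$, the equation $Au+|u|^{p-1}u=f$ has a distribution solution whenever $f\in L^r_{\rm loc}+W^{-2m,rp}_{\rm loc}$ for some $r>1$. The same condition with $r=1$ is necessary. The proof rests on an alternative. Either the variational solutions satisfy $L^r$ estimates for all $1<r\le 1+1/p$, or the necessary condition is sufficient and the solutions are dense in $L^1_{\rm loc}$. Both cases occur.

## INTRODUCTION

We study two questions about the equation
$$Au+|u|^{p-1}u=f\quad\text{in }\mathcal D'(\Omega).\tag{E}$$
Here $\Omega$ is an open subset of $\mathbb R^N$, $p>1$, and $A$ is a scalar homogeneous operator of order $2m$ with constant coefficients and positive symbol, for instance $(-\Delta)^m$.

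**FIRST QUESTION.** For which $f$ is there a solution? One of the two problems that led Bouchitté and Valadier [5] to convex integrands depending on $x$ was the variational treatment of semi-linear equations with measures [2]. There one subtracts from $u$ a potential $z$ of the datum and minimizes a functional containing $\int j(z(x)+v(x))\,dx$. This uses convexity alone, so the order of $A$ does not matter. Put
$$Y_r(\Omega)=L^r_{\rm loc}(\Omega)+W^{-2m,rp}_{\rm loc}(\Omega).$$
Minimization solves (E) for compactly supported $f\in Y_{1+1/p}$. On the other hand, a solution $u\in L^p_{\rm loc}$ can exist only if $f\in Y_1$. The question concerns the whole scale between these two spaces.

**SECOND QUESTION.** Equation (E) comes from a strictly convex functional. If $f$ is regular, must a distribution solution have locally finite energy, and so be a local minimizer?

For $m=1$ both questions are answered with Kato's inequality; see Brezis and Strauss [9], Brezis [6], Baras and Pierre [3], and Gallouët and Morel [12]. For $m\ge2$ this tool is lost, and even the fundamental solution may change sign (Maz'ya and Nazarov [15]). Data of finite energy are treated by Brezis and Browder [7] and, without conditions at infinity, by Bernis [4]. Methods for very weak solutions, such as that of Iwaniec and Sbordone [13], go only slightly below the energy exponent. We know of no earlier existence theorem covering every order, every $p$ and every $r>1$.

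We prove such a theorem: *equation (E) has a solution for every $f\in Y_r(\Omega)$, $r>1$* (Theorem 5). The main case is $N>2m$, $p>N/(N-2m)$. There the proof depends on whether the inequality
$$\Big|\int_{\mathbb R^N}Aw\Big|\le\int_{\mathbb R^N}\big|Aw+|w|^{p-1}w\big|\qquad(w\in L^p,\ Aw\in L^1)\tag{K}$$
holds. We do not have to decide this, because solutions are obtained in both cases.

If (K) fails for one function, small copies of that function can correct any integrable error. Then (E) is solvable exactly for $f\in Y_1$, and its solutions are dense in $L^1_{\rm loc}$ (Theorem 3).

If (K) holds, the variational solutions satisfy $\||u|^p\|_r\le C_r\|f\|_r$ for $1<r\le1+1/p$. Moreover, if $f\in L^{1+1/p}_{\rm loc}$, every solution in $L^q_{\rm loc}$ with $q>p$ has locally finite energy (Theorem 4).

Section 3 states the results and treats the first case. Section 4 treats the second, which is harder. A failure of the $L^r$ estimate produces a singular solution of the homogeneous equation. The Borsuk–Ulam theorem turns it into one with high polynomial decay. Two copies of the latter, at very different scales, then violate (K). Section 5 shows that the second case includes $\Delta^2$. The first includes $(-\Delta)^m$, $m\ge3$, in high dimensions and for suitable $p$.

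Several ingredients have precedents. The iteration in Section 3 is a convex integration with concentrated blocks, in the spirit of Modena and Székelyhidi [16]. The blocks are placed as in Cioranescu and Murat [11]. For the linear polyharmonic Dirichlet problem, Li [14] shows that a single violation of a bound with constant one produces unbounded solutions. The covering argument in Proposition 6 adapts that of Caffarelli and Peral [10].

When (K) holds, we prove neither existence at the endpoint $r=1$ nor uniqueness for data of infinite energy. Systems and variable coefficients are not considered.

## 1. NOTATIONS

Functions are real valued. We write $A=P(-i\nabla)$, where $P$ is a real homogeneous polynomial of degree $2m\ge2$, positive outside $0$. We put
$$g(t)=|t|^{p-1}t,\quad Tu=Au+g(u),\quad s=1+\frac1p,\quad \alpha=\frac{2m}{p-1},\quad n=N-2m.$$
The exponent $p$ is *supercritical* if $n>\alpha$, that is, if $np>N$. The dilation $u_\varepsilon(x)=\varepsilon^{-\alpha}u(x/\varepsilon)$ satisfies $Tu_\varepsilon(x)=\varepsilon^{-\alpha p}(Tu)(x/\varepsilon)$. It multiplies the integrals of $Au$, $|u|^p$ and $|Tu|$ by $\varepsilon^{n-\alpha}$.

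The functions of locally finite energy form the space $\mathcal E_{\rm loc}=H^m_{\rm loc}\cap L^{p+1}_{\rm loc}$. The Lebesgue measure of $E$ is $|E|$. The open unit cube centred at $0$ is $Q_0$, and $tQ$ is the cube concentric with $Q$ and $t$ times as wide.

By $\Gamma$ we denote a locally integrable fundamental solution of $A$. If $n>0$ we take $\widehat\Gamma=1/P$; then $\Gamma$ is even, homogeneous of degree $-n$, and smooth outside $0$.

For real $a,b$ and $\delta>0$ we have
$$(g(a)-g(b))(a-b)\ge c|a-b|^{p+1},\tag{1}$$
$$|g(a+b)-g(a)-g'(a)b|\le\delta|a|^{p-1}|b|+C_\delta|b|^p,\tag{2}$$
$$|g(a+b)-g(a)|\le\delta|a|^p+C_\delta|b|^p.\tag{3}$$

## 2. PRELIMINARY RESULTS

**2.1.** We use two facts of linear theory without further mention.

If $u_i$ and $Au_i$ are bounded in $L^1_{\rm loc}$, then $(u_i)$ is relatively compact in $L^1_{\rm loc}$. It is relatively compact in $L^p_{\rm loc}$ if it is also bounded in $L^q_{\rm loc}$ for some $q>p$.

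For $r\ge1$, the elements of $Y_r$ are the distributions $f_0+Az$ with $f_0\in L^r_{\rm loc}$ and $z\in L^{rp}_{\rm loc}$. This follows from a partition of unity and the $L^{rp}$ regularity of convolution with $\Gamma$. If the distribution has compact support, $f_0$ and $z$ may be taken with compact support.

**2.2.** Let $\mathcal E$ be the completion of $C_c^\infty(\mathbb R^N)$ for the norm $\|\nabla^mu\|_2+\|u\|_{p+1}$. For $f\in L^s(\mathbb R^N)$, let $Sf$ be the minimizer on $\mathcal E$ of
$$\tfrac12\langle Au,u\rangle+\tfrac1{p+1}\int|u|^{p+1}-\int fu.$$
It is the only solution of $Tu=f$ in $\mathcal E$. The map $S$ is odd and is compatible with translations and dilations. Testing the equation and using (1) gives
$$\int|Sf|^{p+1}\le\int|f|^s,\qquad \int|Sf-Sf'|^{p+1}\le C\int|f-f'|^s.\tag{4}$$

**2.3.** The next estimates are of the type used by Bernis [4]. In the second one the constant does not depend on the boundary values.

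**Lemma 1.** *Let $\omega'\Subset\omega$ be bounded open sets.*

(i) *If $w\in\mathcal E_{\rm loc}(\omega)$ and $Aw+b=F$, with $b,F\in L^s_{\rm loc}(\omega)$ and $bw\ge0$, then*
$$\int_{\omega'}bw\le C\|w\|_{L^1(\omega)}^2+\int_\omega|Fw|.$$

(ii) *If $u,v\in\mathcal E_{\rm loc}(\omega)$ and $Tu-Tv=F\in L^s(\omega)$, then*
$$\|u-v\|^2_{H^m(\omega')}+\int_{\omega'}|u-v|^{p+1}\le C+C\int_\omega|F|^s.$$

*The constants depend only on $A,p,\omega,\omega'$.*

**Proof.** Let $\chi\in C_c^\infty(\omega)$, with $0\le\chi\le1$ and $\chi=1$ on $\omega'$, and let $l$ be a large integer. Testing with $\chi^{2l}w$ and using Lemma A1 of the Appendix, we get
$$c\|\chi^lw\|_{H^m}^2+\int\chi^{2l}bw\le C\|\chi^{l-m}w\|_2^2+\int\chi^{2l}|Fw|.$$

For (i), choose $q>2$ with $H^m\subset L^q$, and $t\in(0,1)$ with $1/2=t/q+1-t$. If $lt\le l-m$, then
$$\|\chi^{l-m}w\|_2\le\|\chi^lw\|_q^t\|w\|_{L^1(\omega)}^{1-t},$$
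and Young's inequality concludes.

For (ii), take $w=u-v$ and $b=g(u)-g(v)$. If $(l-m)(p+1)\ge2l$, the right-hand side is at most $\delta\int\chi^{2l}|w|^{p+1}+C_\delta(1+\int_\omega|F|^s)$. Now use (1). ∎

**Lemma 2.** *Given $C_0$, let $\mathcal V$ be the set of $v\in\mathcal E_{\rm loc}(2Q_0)$ such that $\int_{2Q_0}|v|^p\le C_0$ and $Av+\kappa g(v)=0$ for some $\kappa\in[0,1]$. Then $\mathcal V$ is relatively compact in $L^{p+1}(Q_0)$. In particular*
$$\lim_{L\to\infty}\ \sup_{v\in\mathcal V}\ L^s\big|Q_0\cap\{|v|^p\ge L\}\big|=0.\tag{5}$$

**Proof.** Take a sequence $(v_i,\kappa_i)$. We may assume that $\kappa_i\to\kappa$ and that $v_i$ converges in $L^1_{\rm loc}(2Q_0)$.

If $\kappa>0$, Lemma 1(i) bounds $v_i$ in $L^{p+1}_{\rm loc}$. Apply it again with
$$w=v_i-v_j,\qquad b=\kappa_i(g(v_i)-g(v_j)),\qquad F=(\kappa_j-\kappa_i)g(v_j).$$
By (1), $(v_i)$ is a Cauchy sequence in $L^{p+1}(Q_0)$.

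If $\kappa=0$, put $h_i=v_i+\kappa_i\Gamma*(1_{2Q_0}g(v_i))$. Then $Ah_i=0$ and $\|v_i-h_i\|_{L^1(2Q_0)}\le C\kappa_i$, so $h_i$ converges locally uniformly. Apply Lemma 1(i) with
$$w=v_i-h_i,\qquad b=\kappa_i(g(v_i)-g(h_i)),\qquad F=-\kappa_ig(h_i).$$
It gives $\int_{Q_0}|v_i-h_i|^{p+1}\le C\kappa_i$, which is trivially true if $\kappa_i=0$.

Finally, (5) follows from the equi-integrability of $|v|^{p+1}$ on $Q_0$. ∎

**2.4.** Let $p$ be supercritical, so that $\Gamma\in L^1+L^p$. Put
$$X=\{w\in L^p(\mathbb R^N)\mid Aw\in L^1\},\qquad M(w)=\int Aw,$$
and give $X$ the norm $\|w\|_p+\|Aw\|_1$. The maps $M$ and $T:X\to L^1$ are continuous. Inequality (K) reads $|M(w)|\le\|Tw\|_1$ for all $w\in X$.

A tempered solution of $Ah=0$ is a polynomial, so $w=\Gamma*Aw$ for $w\in X$. The subspace $X_0=\Gamma*C_c^\infty$ is dense in $X$. Indeed, for a mollifier $\varrho$ we have $w*\varrho=(\Gamma*\varrho)*Aw$ with $\Gamma*\varrho\in L^p$, and in this formula we may truncate $Aw$.

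For $\psi\in X_0$ and $x\ne0$,
$$|\psi(x)|\le C(1+|x|)^{-n},\qquad \lim_{\varepsilon\to0}\varepsilon^{-n}\psi(x/\varepsilon)=M(\psi)\Gamma(x).\tag{6}$$

## 3. DESCRIPTION OF THE ALTERNATIVE

A solution of (E) always means a function of $L^p_{\rm loc}(\Omega)$.

**Theorem 3.** *Suppose that $p$ is supercritical and that (K) fails. Then (E) has a solution if and only if $f\in Y_1(\Omega)$. For each such $f$ the solutions are dense in $L^1_{\rm loc}(\Omega)$. If $f$ has compact support, the solutions with compact support are already dense.*

**Theorem 4.** *Suppose either that $p$ is not supercritical or that (K) holds. Let $1<r\le s$.*

(i) *There is $C_r$ such that $\||Sf|^p\|_r\le C_r\|f\|_r$ for every $f\in L^s(\mathbb R^N)$ with compact support.*

(ii) *For every $f\in Y_r(\Omega)$, (E) has a solution in $L^{rp}_{\rm loc}(\Omega)$.*

(iii) *If $u\in L^{rp}_{\rm loc}(\Omega)$ and $Tu\in L^s_{\rm loc}(\Omega)$, then $u\in\mathcal E_{\rm loc}(\Omega)$.*

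**Theorem 5.** *Let $A$ be as in Section 1, $p>1$ and $r>1$. Then (E) has a solution for every $f\in Y_r(\Omega)$.*

*If $\Omega$ is bounded and $f$ has compact support, one can also impose the Dirichlet conditions: $(1-\chi)u\in H^m_0(\Omega)$ for some $\chi\in C_c^\infty(\Omega)$.*

**Remarks.** (1) Let $p$ be supercritical, and let $\mu$ be a signed measure with $|\mu|(B(x,\rho))\le C\rho^d$, where $d>n-\alpha$. Then (E) is solvable for $f=\mu$.

Indeed, after localization, the $L^q$ norm of $x\mapsto\rho^{-n}|\mu|(B(x,\rho))$ is $O(\rho^{2m-(N-d)(1-1/q)})$. The exponent is positive for $q$ slightly larger than $p$. Summing over dyadic $\rho$ gives $\Gamma*\mu\in L^q_{\rm loc}$, so $\mu\in Y_{q/p}$.

(2) The dimension $n-\alpha$ cannot be lowered. A compact set of smaller dimension has zero $W^{2m,p/(p-1)}$ capacity. Testing (E) with the bounded capacitary cut-offs of [1], as in [3], shows that no nonzero measure carried by such a set admits a solution.

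**Proof of Theorem 3.** Necessity is clear. By 2.4, after a change of sign and a dilation, there is $w\in X_0$ with
$$M(w)=1,\qquad \lambda_0:=\|Tw\|_1<1.$$
Fix $\lambda\in(\lambda_0,1)$.

(a) *Reduction of an error.* Let $U$ be an open cube, $v\in L^p(U)$, $R\in L^1(U)$ and $\eta>0$. We claim that some $z\in C_c^\infty(U)$ satisfies
$$\|R+Az+g(v+z)-g(v)\|_1\le\lambda\|R\|_1,\quad \|z\|_p^p\le C\|R\|_1,\quad\|z\|_1\le\eta,\tag{7}$$
where $C$ depends only on $w$. If $R=0$, take $z=0$. Otherwise, since $\lambda>\lambda_0$, we may assume $R\in C_c^\infty(U)$.

Take a grid of cubes $Q_j$ with side $h$ and centres $x_j$. Put $\mu_j=\int_{Q_j}R$ and
$$w_j=\operatorname{sign}(\mu_j)\,w_{\varepsilon_j}(\cdot-x_j),\qquad\varepsilon_j^{\,n-\alpha}=|\mu_j|,$$
with $w_j=0$ if $\mu_j=0$. Since $\mu_j=O(h^N)$, we have $\varepsilon_j=o(h)$ uniformly in $j$. So for small $h$ the function $Aw_j$ is supported in $\frac12Q_j$. Its integral is $\mu_j$ and its $L^1$ norm is $O(|\mu_j|)$. By (6), $|w_j(x)|\le C|\mu_j||x-x_j|^{-n}$.

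Put $Z=\sum w_j-\Gamma*R$ and $y=\sum1_{Q_j}w_j$. Since $Aw_j-R1_{Q_j}$ has integral zero,
$$\big|w_j1_{Q_j^c}-\Gamma*(R1_{Q_j})\big|(x)=O\big(h^{N+1}(h+|x-x_j|)^{-n-1}\big).$$
As $n+1<N$, summation gives $\|Z-y\|_\infty=O(h)$. Also
$$\|y\|_p^p\le\|w\|_p^p\|R\|_1,\qquad\|y\|_1=O(h^{2m}).$$

Let $\chi\in C_c^\infty(U)$ equal $1$ near $\operatorname{supp}R$, and put $z=\chi Z$. Near $\operatorname{supp}\nabla\chi$ we have $AZ=0$ and $Z=O(h)$, so all derivatives of $Z$ are $O(h)$ there. Hence, uniformly,
$$z=y+O(h),\qquad R+Az=\sum Aw_j+O(h).$$
This gives the last two bounds of (7).

The function $g(v+z)-g(v)-g(z)$ tends to $0$ in measure. By (3) its modulus is at most $\delta|z|^p+C_\delta|v|^p$ for every $\delta$, so it tends to $0$ in $L^1(U)$, as in [8]. Also $g(z)-g(y)\to0$ in $L^1(U)$. The first norm in (7) is therefore
$$\Big\|\sum1_{Q_j}Tw_j\Big\|_1+o(1)\le\lambda_0\|R\|_1+o(1).$$
The claim follows.

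(b) *Iteration.* Let $f=f_0+Az_0\in Y_1$ and $v=z_0+\varphi$ with $\varphi\in C_c^\infty(\Omega)$. Such functions $v$ are dense in $L^1_{\rm loc}$, and $R=Tv-f\in L^1_{\rm loc}$.

On a cube $U\Subset\Omega$, apply (7) repeatedly, each time to the new function and the new error. The errors tend to $0$ in $L^1$, and the $L^p$ norms of the corrections are bounded by a convergent geometric series. Their sum $z_U\in L^p$ vanishes outside $U$, has $L^1$ norm as small as we wish, and satisfies
$$T(v+z_U)-Tv=-R1_U\quad\text{in }\mathcal D'(\Omega).$$

Cover $\Omega$, up to a null set, by a locally finite family of disjoint such cubes. Then $v+\sum z_U$ solves (E) and is arbitrarily close to $v$ in $L^1$. If $f_0$ and $z_0$ have compact support, only finitely many $z_U$ are nonzero. ∎

## 4. SOME PROPERTIES OF SINGULAR SOLUTIONS

**Definition.** A *singular sequence* is a sequence of bounded functions $e_i$, vanishing outside a fixed ball $B(0,\rho_0)$, with the following properties.

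(S1) $e_i\to0$ in $L^1$.

(S2) For some $q>p$, the set $\{S(\theta e_i)\mid i\ge1,\ |\theta|\le1\}$ is bounded in $L^q_{\rm loc}(\mathbb R^N)$.

(S3) $Se_i$ converges in $L^p_{\rm loc}$ to a function $u_0\notin\mathcal E_{\rm loc}(\mathbb R^N)$.

The limit satisfies $Tu_0=0$. By Lemma 1(ii), it has locally finite energy outside the closed ball of radius $\rho_0$.

**Proposition 6.** *Let $1<r<s$. If there is no singular sequence, there is $C$ such that*
$$|\{|Sf|^p>t\}|\le Ct^{-r}\int|f|^r\tag{8}$$
*for all $t>0$ and all bounded $f$ with compact support.*

**Commentary.** The delicate property is (S2). We obtain it by working with data that are almost extremal among those of a given height.

**Proof.** Let $\Phi(\Lambda)$ be the supremum of $|\{|Sf|^p>1\}|/\int|f|^r$ over nonzero compactly supported $f$ with $|f|\le\Lambda$. It is nondecreasing, and $\Phi(\Lambda)\le\Lambda^{s-r}$ by (4). By dilation,
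$$|\{|Sf|^p>t\}|\le\Phi(\Lambda/t)\,t^{-r}\int|f|^r\qquad(|f|\le\Lambda),\tag{9}$$
and the constant is optimal. Suppose that $\Phi$ is unbounded. We construct a singular sequence.

(a) *Choice of the data.* Let $L>1$, to be fixed below. There are $\Lambda_i\to\infty$ with
$$\Phi_i:=\Phi(2\Lambda_i)\le2(2L)^{s-r}\Phi(\Lambda_i/L).$$
Otherwise, iteration would contradict $\Phi(\Lambda)\le\Lambda^{s-r}$.

Choose $f_i$, with $|f_i|\le\Lambda_i$, achieving at least half of the optimal constant in (9) for $t=L$. Put $G_i=|Sf_i|^p$ and $\Pi_i=\Phi_i\int|f_i|^r$. Then
$$|\{G_i>L\}|\ge\tfrac18L^{-s}\Pi_i,\qquad|\{G_i>t\}|\le t^{-r}\Pi_i\quad(t\ge\tfrac12).$$

(b) *Choice of a cube.* Consider the maximal dyadic cubes $Q$ of side at most $1$ such that the mean of $G_i$ on $3Q$ exceeds $1$. They cover $\{G_i>1\}$ up to a null set. If the side is less than $1$, maximality gives $\int_{3Q}G_i\le6^N|Q|$. By the Vitali covering lemma,
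$$\sum|Q|\le C\int(G_i-\tfrac12)^+\le C_1\Pi_i,$$
where $C_1$ depends only on $N$ and $r$.

By the same lemma, the cubes for which $\Phi_i\int_{3Q}|f_i|^r>\beta|Q|$ have total measure at most $C\Pi_i/\beta$. Choose $\beta=\beta(L)$ so that this is at most $L^{-s}\Pi_i/16$. Then one of the cubes, $Q_i$, satisfies
$$\Phi_i\int_{3Q_i}|f_i|^r\le\beta|Q_i|,\qquad|Q_i\cap\{G_i>L\}|\ge\frac{L^{-s}}{16C_1}|Q_i|.\tag{10}$$

We now fix $L$. By Lemma 1(ii), there is $C_0\ge6^N$ bounding $\int_{2Q_0}|v|^p$ for all solutions $v\in\mathcal E_{\rm loc}(3Q_0)$ of $Tv=0$. Use this $C_0$ in Lemma 2, and choose $L$ so that the supremum in (5) is less than $1/(16C_1)$.

After translation, $Q_i=\ell_iQ_0$. Put $v_i(x)=(Sf_i)(\ell_ix)$. By (10) and the choice of $L$,
$$\text{no subsequence of }(v_i)\text{ converges a.e. on }Q_0\text{ to an element of }\mathcal V.\tag{11}$$

(c) *Passage to the limit.* Suppose $\ell_i\to0$ along a subsequence. Then $\int_{3Q_0}|v_i|^p\le6^N$ and
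$$Av_i=\ell_i^{2m}\big(f_i(\ell_i\,\cdot)-g(v_i)\big)\to0\quad\text{in }L^1(3Q_0).$$
This contradicts (11), with $\kappa=0$. So we may assume that $Q_i=Q$ is fixed.

Put $e_i=f_i1_{3Q}$. Since $\Phi_i\to\infty$, (10) gives (S1). By (9) and (10),
$$|\{|S(\theta e_i)|^p>t\}|\le\beta t^{-r}\qquad(t\ge1,\ |\theta|\le1).$$
This gives (S2). Along a subsequence, $Se_i\to u_0$ in $L^p_{\rm loc}$.

By Lemma 1(ii), $Sf_i-Se_i$ is bounded in $\mathcal E_{\rm loc}(3Q)$. So a subsequence of $Sf_i$ converges in $L^p_{\rm loc}(3Q)$ to a solution $u$ of $Tu=0$, with $u-u_0\in\mathcal E_{\rm loc}(3Q)$.

If $u_0$ had locally finite energy, the limit of $v_i$ would belong to $\mathcal V$. Indeed, the bound by $C_0$ comes from maximality if the side of $Q$ is less than $1$, and from the choice of $C_0$ otherwise. This contradicts (11), so (S3) holds. ∎

**Proposition 7.** *Suppose that a singular sequence exists. Then $p$ is supercritical, and for every integer $k\ge1$ there is $u\in X$ with*
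$$Tu=0,\qquad0<\int(1+|x|)^k|u|^p\,dx<\infty.$$

**Proof.** (a) Suppose $p$ is not supercritical, so that $2mp/N\ge p-1$. We know that $g(u_0)\in L^t_{\rm loc}$ for some $t>1$, hence $u_0\in W^{2m,t}_{\rm loc}$. If $2mt<N$, Sobolev's inequality gives $g(u_0)\in L^{t_1}_{\rm loc}$ with
$$1-1/t_1=1-p/t+2mp/N\ge p(1-1/t).$$
After finitely many steps $2mt\ge N$. Then $u_0$ is locally integrable to every power and lies in $H^{2m}_{\rm loc}$. This contradicts (S3).

(b) *A family of problems.* Let $J$ exceed the number of monomials of degree less than $k$. Choose points $x_1,\dots,x_J$ at mutual distances at least $6\rho_0$. Put $\kappa_i(x)=\min(1,e^{i-|x|})$. For $\theta\in[-1,1]^J$, solve
$$Au+\kappa_ig(u)=\sum_{j=1}^J\theta_je_i(\cdot-x_j)$$
by minimization as in 2.2, with $L^{p+1}(\kappa_i\,dx)$ in place of $L^{p+1}$. Call the solution $u_{i,\theta}$. By (1), it is an odd continuous function of $\theta$ with values in $L^{p+1}(\kappa_i\,dx)$.

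By Hölder's inequality, $\sigma_{i,\theta}=Au_{i,\theta}$ is then odd and continuous in $\theta$ for the norm
$$\|\sigma\|_*=\int(1+|x|)^k|\sigma|\,dx.$$
Since $u_{i,\theta}\in L^{2N/n}$ by Sobolev's inequality, we have $u_{i,\theta}=\Gamma*\sigma_{i,\theta}$.

On any fixed bounded set, $\kappa_i=1$ for large $i$. Apply Lemma 1(ii) to compare $u_{i,\theta}$ with $S(\theta_je_i)(\cdot-x_j)$ on $B(x_j,3\rho_0)$, and with $0$ away from the closed balls of radius $\rho_0$ about the $x_j$. The differences have locally bounded energy. By (S2), every sequence $u_{i,\theta^i}$ is therefore bounded in $L^q_{\rm loc}$ for some $q>p$.

There is $\eta>0$ such that $\|\sigma_{i,\theta}\|_*\ge\eta$ when $\max_j|\theta_j|=1$ and $i$ is large. Otherwise $u_{i,\theta^i}\to0$ in $L^1_{\rm loc}$ along a subsequence on which some fixed coordinate $\theta^i_j$ is constantly $1$ or $-1$. The comparison near $x_j$ would give $u_0\in\mathcal E_{\rm loc}(B(0,3\rho_0))$, contrary to (S3).

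(c) *Cancellation of the moments.* The set
$$D_i=\{\theta\in(-1,1)^J\mid\|\sigma_{i,\theta}\|_*<\eta\}$$
is a bounded symmetric open neighbourhood of $0$. On its boundary, $\|\sigma_{i,\theta}\|_*=\eta$.

The moments of $\sigma_{i,\theta}$ of order less than $k$ define an odd continuous map from $\partial D_i$ into a space of dimension less than $J$. By the Borsuk–Ulam theorem it vanishes at some $\theta^i$. Write $u_i,\sigma_i$ for the corresponding functions.

(d) *No mass escapes to infinity.* In the formula $u_i=\Gamma*\sigma_i$ we may subtract from $\Gamma(x-y)$ its Taylor polynomial in $y$ of degree $k-1$. The mean of the modulus of the difference, over $\rho/2<|x|<4\rho$, is at most $C\rho^{-n-k}|y|^k$. For $|y|<\rho/4$ this is Taylor's formula. For $|y|\ge\rho/4$ it holds for each term separately.

So the mean of $|u_i|$ on this annulus is at most $C\rho^{-n-k}$. For large $\rho$ the data vanish there. Lemma 1(i), after a change of scale, gives
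$$\int_{\rho<|x|<2\rho}\kappa_i|u_i|^{p+1}\le C\rho^{n}\rho^{-2n-2k}.$$
Since $\kappa_i\le1$ and $np>N$, Hölder's inequality yields
$$\int_{\rho<|x|<2\rho}(1+|x|)^k|\sigma_i|\le C\rho^{-k(p-1)/(p+1)},\tag{12}$$
uniformly in $i$.

A subsequence of $u_i$ converges in $L^p_{\rm loc}$ to some $u$, and $\sigma_i\to-g(u)$ in $L^1_{\rm loc}$. Thus $Tu=0$. By (12), summed over dyadic $\rho$, we get $\|g(u)\|_*=\eta$. ∎

**Proposition 8.** *Let $p$ be supercritical and suppose that (K) holds. Let*
$$k>\max\big(Nnp/m,\ N/(p-1)\big).$$
*If $Tu=0$ and $\int(1+|x|)^k|u|^p<\infty$, then $u=0$.*

**Commentary.** We place a small copy of $u$ at a point where $u\ne0$. The copy absorbs part of the surrounding field. This creates a nonzero value of $M$, while $\|Tw\|_1$ remains much smaller.

**Proof.** Suppose $u\neq0$. By (K), $M(u)=0$. Put $V=g'(u)\ge0$ and $\mathcal L=A+V$. Let $E_0$ be the unit ball and $E_j=\{2^{j-1}\le|x|<2^j\}$. Since $k>N/(p-1)$,
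$$\sum_j2^{jN/p}\|V\|_{L^{p/(p-1)}(E_j)}<\infty.\tag{13}$$
In particular $V\in L^1$.

(a) *The linearized operator.* If $\sigma\in L^1$ and $\Gamma*\sigma\in L^\infty$, then
$$\int\sigma\,(\Gamma*\sigma)\ge0.\tag{14}$$
Indeed, this holds by Fourier transform when $\Gamma$ is convolved with a Gaussian, and dominated convergence removes the Gaussian.

The space $\mathcal LX_0$ is dense in $L^1$. To see this, let $\zeta\in L^\infty$ annihilate it. Then $\zeta=-\Gamma*(V\zeta)$, so $\int V\zeta^2\le0$ by (14). Hence $V\zeta=0$ and $\zeta=0$.

For $\psi\in X_0$, (2) gives $T(u+t\psi)=t\mathcal L\psi+o(t)$ in $L^1$. So (K) implies $|M(\psi)|\le\|\mathcal L\psi\|_1$. By the Hahn–Banach theorem there is $\phi$, with $|\phi|\le1$, such that
$$M(\psi)=\int\phi\,\mathcal L\psi\quad(\psi\in X_0),\qquad\text{that is,}\qquad\phi=1-\Gamma*(V\phi).\tag{15}$$
The function $V\phi$ is not zero, since otherwise $\phi=1$ and $V=0$. By (14) and (15),
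$$\gamma:=\int V\phi\ge\int V\phi^2>0.$$

(b) *Construction of a test function.* Almost every $x_0$ is an $L^p$-Lebesgue point of $u$ at which $\int V|x-x_0|^{-n}dx<\infty$ and the second formula of (15) holds. Choose one with $u(x_0)\phi(x_0)\ne0$. After translation $x_0=0$. Put $c=u(0)$.

Let $\delta>0$. By density, choose first $\psi_1$ and then $\psi_2$ in $X_0$ with
$$\|\mathcal L\psi_1+V\|_1\le\delta,\qquad\|\mathcal L\psi_2+cM(\psi_1)V\Gamma\|_1\le\delta.$$
By (15),
$$|M(\psi_1)+\gamma|\le\delta,\qquad|M(\psi_2)+cM(\psi_1)(1-\phi(0))|\le\delta.$$
Put
$$b^\varepsilon=c\psi_1(\cdot/\varepsilon)+\varepsilon^n\psi_2,\qquad w^\varepsilon=u+u_\varepsilon+b^\varepsilon\in X.$$
Since $M(u)=M(u_\varepsilon)=0$,
$$\big|\varepsilon^{-n}M(w^\varepsilon)+c\gamma\phi(0)\big|\le(1+|c|)\delta.\tag{16}$$
Moreover $Tw^\varepsilon=Ab^\varepsilon+g(w^\varepsilon)-g(u)-g(u_\varepsilon)$. We estimate this inside and outside the ball of radius $\varepsilon R$, where $R=\varepsilon^{-m/N}$.

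(c) *Inside the ball.* The $L^1$ norms of $g(u)$ and $\varepsilon^nA\psi_2$ on the ball are $O(\varepsilon^NR^N)=o(\varepsilon^n)$. After the change of variable $x=\varepsilon y$, the $L^1$ norm of the remaining terms equals $\varepsilon^n$ times
$$\int_{|y|<R}\Big|cA\psi_1+\varepsilon^{-\alpha}\big(g(u+\varepsilon^\alpha h^\varepsilon)-g(u)\big)\Big|\,dy,\tag{17}$$
where $h^\varepsilon(y)=u(\varepsilon y)+c\psi_1(y)+\varepsilon^n\psi_2(\varepsilon y)$.

The means of $|u-c|^p$ on the balls $B(0,\rho)$ are bounded and tend to $0$ with $\rho$. Hölder's inequality on each $E_j$, together with (13), gives
$$\int V|h^\varepsilon-c(1+\psi_1)|\to0.$$
Also $\varepsilon^{2m}\int_{|y|<R}|h^\varepsilon|^p=O(\varepsilon^m)$. By (2), the integral (17) therefore tends to $|c|\,\|\mathcal L\psi_1+V\|_1\le|c|\delta$.

(d) *Outside the ball.* Here
$$\int_{|x|>\varepsilon R}|u_\varepsilon|^p\le CR^{-k}=o(\varepsilon^{np}).$$
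So deleting $u_\varepsilon$ from the expression of $Tw^\varepsilon$ changes it by $o(\varepsilon^n)$ in $L^1$. For small $\varepsilon$ we have $Ab^\varepsilon=\varepsilon^nA\psi_2$ in this region. Further, $\|b^\varepsilon\|_p^p=O(\varepsilon^N)=o(\varepsilon^n)$.

By (6) and dominated convergence,
$$\varepsilon^{-n}Vb^\varepsilon\to V\big(cM(\psi_1)\Gamma+\psi_2\big)\quad\text{in }L^1.$$
By (2), it follows that
$$\varepsilon^{-n}\int_{|x|>\varepsilon R}|Tw^\varepsilon|\to\|\mathcal L\psi_2+cM(\psi_1)V\Gamma\|_1\le\delta.$$

(e) Apply (K) to $w^\varepsilon$ and let $\varepsilon\to0$. With (16), this gives $|c\gamma\phi(0)|\le2(1+|c|)\delta$. The left-hand side is positive and independent of $\delta$, a contradiction. ∎

**Proof of Theorem 4.** By Propositions 7 and 8 there is no singular sequence. So (8) holds for every exponent in $(1,s)$.

(i) For $r=s$ this is (4). Otherwise choose $r_0\in(1,r)$. For bounded $f$ with compact support, compare $Sf$ with $S(f1_{\{|f|>t\}})$. By (8) and (4),
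$$|\{|Sf|^p>2^pt\}|\le Ct^{-r_0}\int_{\{|f|>t\}}|f|^{r_0}+Ct^{-s}\int_{\{|f|\le t\}}|f|^s.$$
Multiply by $t^{r-1}$ and integrate, as in the Marcinkiewicz theorem. Unbounded $f$ are reached by truncation, using (4) and Fatou's lemma.

(ii) First let $f_0,z\in C_c^\infty$, and put $v=S(f_0+Az)-z$. Then $v=SF$, where $F=f_0+g(v)-g(v+z)$ lies in $L^s$ and has compact support. So $v\in L^{rp}$ by (i). Applying (i) and (3), with $\delta$ small, we obtain
$$\|S(f_0+Az)\|_{rp}^p\le C\big(\|f_0\|_r+\|z\|_{rp}^p\big).\tag{18}$$

Now let $f=f_0+Az\in Y_r(\Omega)$. Choose $f_i,z_i\in C_c^\infty(\Omega)$ converging to $f_0$ in $L^r_{\rm loc}$ and to $z$ in $L^{rp}_{\rm loc}$. Put $u_i=S(f_i+Az_i)$.

Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on an open set $\omega$. By (18), $u_i'=S(\chi f_i+A(\chi z_i))$ is bounded in $L^{rp}$. By Lemma 1(ii), $u_i-u_i'$ is bounded in $L^{p+1}_{\rm loc}(\omega)$. Hence $u_i$ is bounded in $L^{rp}_{\rm loc}(\Omega)$.

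As $A(u_i-z_i)$ is bounded in $L^1_{\rm loc}$, a subsequence of $u_i$ converges in $L^p_{\rm loc}$. The limit belongs to $L^{rp}_{\rm loc}$ and solves (E).

(iii) Let $B\Subset\Omega$ be a ball and $u_i=u*\varrho_i$ a sequence of mollifications. Then $Tu_i=(Tu)*\varrho_i+e_i$, where
$$e_i=g(u_i)-g(u)*\varrho_i\to0\quad\text{in }L^r(B).$$
By (i), $S(e_i1_B)\to0$ in $L^{rp}$. By Lemma 1(ii), $u_i-S(e_i1_B)$ is bounded in $\mathcal E_{\rm loc}(B)$. So $u\in\mathcal E_{\rm loc}(B)$. ∎

**Proof of Theorem 5.** The spaces $Y_r$ decrease with $r$, so we may assume $r\le s$. Existence follows from Theorem 3 or from Theorem 4(ii).

Now let $\Omega$ be bounded and let $f$ have compact support. Under the hypothesis of Theorem 3, take a solution with compact support.

Under that of Theorem 4, choose $f_i,z_i$ supported in a fixed compact subset of $\Omega$. Define $u_i$ by minimization on $H_0^m(\Omega)\cap L^{p+1}(\Omega)$. The interior bounds are unchanged.

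Extend $u_i$ by zero. Let $\chi\in C_c^\infty(\mathbb R^N)$, $0\le\chi\le1$, equal $1$ near $\partial\Omega$ and vanish near the supports of the data. Then $\chi^{2l}u_i$ is an admissible test function, and the proof of Lemma 1(ii) bounds $\chi^lu_i$ in $H_0^m(\Omega)$. The Dirichlet conditions therefore pass to the limit. ∎

## 5. EXAMPLES

In this section $p$ is supercritical.

**EXAMPLE 1.** *Inequality (K) holds for $-\Delta$ and for $\Delta^2$.*

Let $w\in X_0$ and let $I$ be the Newtonian kernel. For $-\Delta$, Kato's inequality gives $|w|\le I*|Tw|$. For $\Delta^2$, put $v=-\Delta w$ and
$$\Psi_\delta(a,b)=\Big(\delta^2+b^2+\tfrac2{p+1}|a|^{p+1}\Big)^{1/2}.$$
The expression under the root is, apart from $\delta$, an auxiliary function of the kind used by Tomi [17]. The function $\Psi_\delta$ is convex and $C^2$, so
$$-\Delta\Psi_\delta(w,v)\le\frac{g(w)v+v\,(Tw-g(w))}{\Psi_\delta(w,v)}\le|Tw|.$$
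The maximum principle and the limit $\delta\to0$ give $|v|\le I*|Tw|$.

In both cases $|I*Aw|\le I*|Tw|$. For $\sigma\in L^1$ we have $R^{N-2}(I*\sigma)(R\,\cdot)\to I\int\sigma$ in $L^1_{\rm loc}$ as $R\to\infty$. This gives (K).

**EXAMPLE 2.** *If $N>2m$ and $\Gamma$ takes negative values, (K) fails for all large $p$.* Such operators exist already in order four [15].

Let $\sigma\ge0$ be a nonzero test function supported in $\{\Gamma<0\}$, and put $w_0=\Gamma*\sigma$. Then $w_0(0)<0$, so $w_0^+$ vanishes near $0$. It is $O(|x|^{-n})$ at infinity. Hence the sums $\sum_{j=1}^Jw_0(2^jx)$ are bounded above uniformly in $J$, while their values at $0$ tend to $-\infty$.

Take $J$ large and add a small positive multiple of $\Gamma*e^{-|x|^2}$. We obtain $w\in X$ with $Aw>0$ everywhere and $\|w^-\|_\infty>\|w^+\|_\infty$. Thus $\int g(w)<0$ for large $p$. As $t\to0^+$, dominated convergence gives
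$$\|T(tw)\|_1=M(tw)+t^p\int g(w)+o(t^p)<M(tw).$$

**EXAMPLE 3.** *Let $A=(-\Delta)^m$ with $m\ge3$. Fix $\theta<1$ with $2\theta-1>\sin(\pi/m)$, and put $p=1+2m/(\theta n)$. Then (K) fails when $N$ is large.*

Here $\alpha=\theta n$. We look for a solution of $Tu=0$ outside $0$ of the form
$$u(x)=(\lambda n^{2m})^{1/(p-1)}|x|^{-\alpha}W(n\tau\log|x|),$$
with $\lambda,\tau>0$ and $W$ of period $2\pi$. In terms of Fourier coefficients the equation reads
$$P_n(l\tau)\widehat W(l)+\lambda\,\widehat{g(W)}(l)=0\qquad(l\in\mathbb Z),$$
where
$$P_n(\tau)=\prod_{j=0}^{m-1}\Big(\theta+\frac{2j}n-i\tau\Big)\Big(1-\theta+\frac{2j}n+i\tau\Big).$$
As $n\to\infty$, $P_n$ tends to
$$P_\infty(\tau)=\big[\theta(1-\theta)+\tau^2+i(2\theta-1)\tau\big]^m,$$
and $|P_n|\ge|P_\infty|$.

For $0<\tau<\sqrt{\theta(1-\theta)}$, the argument of the bracket has positive derivative. It increases from $0$ to $\arcsin(2\theta-1)>\pi/m$. So there are $\lambda_0,\tau_0>0$ at which $(\lambda,\tau)\mapsto P_\infty(\tau)+\lambda$ vanishes and is a local diffeomorphism into $\mathbb C$.

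Since $|P_\infty|$ increases strictly with $|\tau|$, on a small closed disc about $(\lambda_0,\tau_0)$ we have $|P_n(l\tau)+\lambda|\ge c\,l^{2m}$ for $|l|\ge3$, uniformly in $n$.

Write $W=\cos+Y$, where $Y$ is continuous, $|Y|\le1$, and $Y$ contains only odd harmonics with $|l|\ge3$. Then $H=g(W)-W$ contains only odd harmonics. Since $p\to1$, $\|H\|_\infty\to0$ uniformly in $Y$ as $n\to\infty$. Define $(Y',\lambda',\tau')$ by
$$\widehat{Y'}(l)=-\frac{\lambda\widehat H(l)}{P_n(l\tau)+\lambda}\quad(|l|\ge3),$$
$$P_\infty(\tau')+\lambda'=P_\infty(\tau)-P_n(\tau)-2\lambda\widehat H(1).$$
For large $n$ this is a compact continuous map of the product of the ball and the disc into itself. Schauder's theorem gives a fixed point, hence a solution with $W\neq0$.

Because $\alpha<n$, we have $u\in L^q_{\rm loc}$ for some $q>p$. The equation holds across $0$, since a cut-off at radius $\varepsilon$ produces an error $O(\varepsilon^{n-\alpha})$. Because $2\alpha>n$, we have $u\notin L^{p+1}_{\rm loc}$. So the conclusion of Theorem 4(iii) is false, and (K) fails.

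By Theorem 3, for these $N$ and $p$ the compactly supported solutions of $(-\Delta)^mu+|u|^{p-1}u=0$ are dense in $L^1_{\rm loc}(\mathbb R^N)$.

## APPENDIX

**Lemma A1.** *Let $\chi\in C_c^\infty(\omega)$, $0\le\chi\le1$, and let $l>m$ be an integer. There are $c,C>0$ such that, for all $w\in H^m_{\rm loc}(\omega)$,*
$$\langle Aw,\chi^{2l}w\rangle\ge c\|\chi^lw\|_{H^m}^2-C\|\chi^{l-m}w\|_2^2.$$

**Proof.** Put $I_j=\|\chi^{l-m+j}\nabla^jw\|_2$ and $\Sigma=\sum_{j<m}I_j$. Integration by parts gives
$$I_j^2\le CI_{j-1}(I_j+I_{j+1})\qquad(0<j<m).$$
By induction, $\Sigma\le\delta I_m+C_\delta I_0$ for every $\delta>0$.

By Leibniz's formula,
$$\nabla^m(\chi^lw)=\chi^l\nabla^mw+R_1,\qquad\nabla^m(\chi^{2l}w)=\chi^l(\chi^l\nabla^mw+R_2),$$
with $\|R_1\|_2+\|R_2\|_2\le C\Sigma$. Writing $A$ in divergence form, we get
$$\big|\langle Aw,\chi^{2l}w\rangle-\langle A(\chi^lw),\chi^lw\rangle\big|\le C\Sigma(I_m+\Sigma).$$
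Plancherel's formula and Poincaré's inequality give $\langle A(\chi^lw),\chi^lw\rangle\ge c\|\chi^lw\|_{H^m}^2$. Finally $I_m\le\|\chi^lw\|_{H^m}+C\Sigma$. It remains to take $\delta$ small. ∎
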